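# A Representation Theorem for Ranking Functions by Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

A listwise ranking function is *exchangeable* if reordering its inputs only reorders its scores. Pareek and Ravikumar represented such functions as sums of products of pairwise functions, using separate arguments from tensor decomposition, spectral theory and probability. We give one elementary argument. For finitely many feature values, we label each ordered pair with a prime, multiply the labels, and interpolate the score by a polynomial in that product. Expanding the polynomial gives the representation. Approximation by step functions extends it to continuous and integrable ranking functions on any number of objects. The original formula omits signs that are necessary for lists of odd length, and we restore them.

## 1 Introduction

The value of an item in a ranked list often depends on its competitors. A search result, for example, is worth less when a near copy is also on offer. Listwise ranking functions capture this by letting each score depend on the whole list. They should still ignore the order in which the items arrive, and one would like a formula that describes all functions with this property.

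The main theorem of Pareek and Ravikumar [1] supplies such a formula. The score of the $i$th of $m$ objects is

$$f_i(\mathbf x)=\sum_t \varepsilon_t\prod_{j\ne i} g_t(x_i,x_j),\qquad \varepsilon_t\in\{-1,+1\}, \tag{1}$$

for real pairwise functions $g_t$. In [1] the formula appears without the signs. For even $m$ the two versions are equivalent. For odd $m$ the unsigned version is false: all its products are nonnegative at $\mathbf x=(a,\dots,a)$, so it cannot represent the constant score $-1$.

Our contribution is a simpler proof of (1). On a finite feature space, we show that every exchangeable ranking function is a polynomial in *one fixed product*:

$$f_i(\mathbf x)=P\Big(\prod_{j\neq i}p(x_i,x_j)\Big). \tag{2}$$

A power of this product is another product of pairwise functions, so (1) follows at once. The only tools are unique factorization and interpolation in one variable.

The proof in [1] rests on the decomposition of symmetric tensors. The shortest proofs we know of that fact use duality [2] or polarization [3, 4], and we compare them with ours in Appendix A. Our ingredients also have precedents. Zaheer et al. [5] encode a set by a single number, and Wagstaff et al. [6] use primes to do so for multisets. Both leave the decoding function arbitrary. Evaluating at powers of primes to obtain a Vandermonde system is familiar from sparse polynomial interpolation [7, 8]. What we add is that a code on *ordered pairs*, decoded by a polynomial, gives (1) directly.

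We treat discrete features first and then pass to the limit. The second step works for every $m$, whereas the spectral argument of [1] stops at three objects and its De Finetti argument needs an infinite exchangeable extension.

## 2 Problem Setup

Fix a feature space $\mathcal X$ and a list length $m\ge2$. A *ranking function* is a map $f=(f_1,\dots,f_m):\mathcal X^m\to\mathbb R^m$, where $f_i(\mathbf x)$ is the score of object $i$ in the list $\mathbf x=(x_1,\dots,x_m)$. For a permutation $\pi$ we write $\mathbf x\circ\pi=(x_{\pi(1)},\dots,x_{\pi(m)})$. We write $\mathbf x_{\setminus i}$ for the list with entry $i$ deleted, and $\|f\|_\infty=\sup_{i,\mathbf x}|f_i(\mathbf x)|$.

**Definition 2.1 (Product term)** *A product term is a ranking function of the form $v_i(\mathbf x)=\varepsilon\prod_{j\ne i}g(x_i,x_j)$, with $\varepsilon=\pm1$ and $g:\mathcal X\times\mathcal X\to\mathbb R$.*

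Any real multiple $cv$ of a product term is a product term: multiply $g$ by $|c|^{1/(m-1)}$ and adjust the sign. When $m$ is even, replacing $g$ by $\varepsilon g$ removes the sign. If complex values of $g$ are allowed, an $(m-1)$th root of $\varepsilon$ removes it for every $m$.

## 3 Representation theory

**Definition 3.1 (Exchangeability [1])** *A ranking function $f$ is exchangeable if $f_i(\mathbf x\circ\pi)=f_{\pi(i)}(\mathbf x)$ for all $\mathbf x$, $i$ and $\pi$.*

Product terms are exchangeable, and so are their sums and pointwise limits. The representation theorem is the converse.

### 3.1 The Discrete Case: Primes and Interpolation

**Theorem 3.2 (Representation on a finite domain)** *If $\mathcal X$ is finite, every exchangeable ranking function is a finite sum of product terms.*

**Proof** Give each ordered pair $(a,b)\in\mathcal X^2$ its own prime $p(a,b)$, and put

$$N_i(\mathbf x)=\prod_{j\ne i}p(x_i,x_j).$$

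Factoring $N_i(\mathbf x)$ recovers $x_i$ and, up to order, the other entries of $\mathbf x$. So if $N_k(\mathbf y)=N_i(\mathbf x)$, then $\mathbf y=\mathbf x\circ\pi$ for some $\pi$ with $\pi(k)=i$, and hence $f_k(\mathbf y)=f_i(\mathbf x)$. The score is therefore a function of the integer $N_i(\mathbf x)$, which takes finitely many values. Interpolate this function by a real polynomial $P(z)=\sum_t c_tz^t$. Then

$$f_i(\mathbf x)=P(N_i(\mathbf x))=\sum_t c_t\prod_{j\ne i}p(x_i,x_j)^t. \qquad\blacksquare$$

**Remarks:**

**I.** Theorem 3.7 of [1] is phrased for a function $h$ symmetric in its last $m-1$ arguments. It follows, with the signs restored, by taking $f_i(\mathbf x)=h(x_i,\mathbf x_{\setminus i})$. Our proof gives slightly more: the pairwise functions $p^t$ are explicit and positive, and only the coefficients $c_t$ depend on $f$.

**II.** On a finite domain, the unsigned formula holds for every $m$ if only the resulting order of the objects matters. Give each feature value $b$ its own prime $p(b)$, and interpolate separately for each value of $x_i$. This yields a finite sum

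$$f_i(\mathbf x)=\sum_{t=0}^{T} c_t(x_i)\prod_{j\ne i}p(x_j)^t .$$

Choose $C$ so that $c_t(a)+Cp(a)^t>0$ for all $a$ and all $t\le T$, and set $g_t(a,b)=(c_t(a)+Cp(a)^t)^{1/(m-1)}p(b)^t$. Then

$$\sum_{t=0}^T\prod_{j\ne i}g_t(x_i,x_j)=f_i(\mathbf x)+C\sum_{t=0}^T\prod_{j=1}^m p(x_j)^t .$$

The added quantity does not depend on $i$, so all score differences are preserved.

### 3.2 The Continuous Case: Step Functions

Call a function of several features a *step function* if there is a finite partition of $\mathcal X$ such that its value depends only on the cells containing its arguments. Theorem 3.2, applied to the set of cells, shows that an exchangeable step function is a finite sum of product terms whose pairwise functions are also step functions. In particular, these terms are bounded.

Below, $\mu$ is any finite measure on $\mathcal X$, such as Lebesgue measure on a bounded measurable subset of $\mathbb R^k$, and $1\le q<\infty$. When a measure is involved, all cells are taken to be measurable.

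**Theorem 3.3 (Representation on a general domain)** *An exchangeable ranking function $f$ is the sum of a series (1), with step functions $g_t$, in each of the following cases.*

*(a) $\mathcal X$ is a compact metric space and $f$ is continuous. The series converges uniformly.*

*(b) Each $f_i$ lies in $L^q(\mu^m)$. The series converges in $L^q(\mu^m)$.*

*(c) $f$ is measurable. The series converges $\mu^m$-almost everywhere.*

*(d) $\mathcal X$ is countable and $f$ is arbitrary. The series converges at every point.*

**Proof** In each case there are step functions $F^r\to f$ in the stated sense. For (a), use cells of small diameter and uniform continuity. For (b), linear combinations of indicators of measurable rectangles are dense in $L^q(\mu^m)$. For (c), approximate truncations of $f$ in this way to get convergence in measure, and pass to a subsequence. For (d), keep $f$ on lists drawn from the first $r$ points of $\mathcal X$ and put zero elsewhere.

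We may assume that $F^r$ is exchangeable, by replacing $F^r_i(\mathbf x)$ with the average of $F^r_{\pi^{-1}(i)}(\mathbf x\circ\pi)$ over all $\pi$. Each of these $m!$ expressions converges to $f_i(\mathbf x)$ in the same sense. Put $F^0=0$. The difference $F^r-F^{r-1}$ is an exchangeable step function, so it is a sum $v^1+\dots+v^L$ of bounded product terms.

Choose an integer $K>r\sum_\ell\|v^\ell\|_\infty$. Let the $r$th block of the series consist of the terms $v^1/K,\dots,v^L/K$, with this whole list repeated $K$ times. (This repetition is a standard device; see, for example, [9].) Any partial sum $S$ ending in block $r$ has the form

$$S=(1-\theta)F^{r-1}+\theta F^r+E,\qquad 0\le\theta\le1,\quad \|E\|_\infty\le 1/r, \tag{3}$$

where $\theta K$ counts the completed repetitions and $E$ is the sum of the unfinished one. Hence, at every point,

$$|S_i-f_i|\le|F_i^{r-1}-f_i|+|F_i^r-f_i|+1/r .$$

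The right side tends to zero in the stated sense. ∎

**Remarks:**

**I.** Case (b) with $q=2$ gives the square-integrable representation for every $m$, which [1] obtains for $m=3$ and leaves open beyond that. With $q=1$ it gives (1) for integrable scores, including those that [1] treats through De Finetti's theorem.

**II.** Theorem C.1 of [1] states the representation on a bounded domain without specifying regularity or a mode of convergence. Its proof uses square integrability for each fixed $x_i$. Appendix B obtains the representation under exactly that hypothesis. Appendix C shows that a pointwise version with no hypothesis cannot be proved in ZFC.

## 4 An Example

Consider a diversity score on three objects: $f_i(\mathbf x)$ is the number of other objects whose feature differs from $x_i$. Only equality of features matters, so two primes suffice. Let $p(a,b)=2$ if $a=b$ and $p(a,b)=3$ otherwise. The scores $0,1,2$ then have codes $4,6,9$. The interpolating polynomial is $P(z)=(-84+25z-z^2)/30$, so

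$$f_i(\mathbf x)=-\frac{14}{5}+\frac56\prod_{j\ne i}p(x_i,x_j)-\frac1{30}\prod_{j\ne i}p(x_i,x_j)^2 .$$

In general the codes and the degree of $P$ are large. The construction is an existence proof, and we make no claim of numerical stability or of a minimal number of terms.

## A Relation to Earlier Proofs

The discrete proof in [1] reduces $f$ to a partially symmetric function and slices that function into symmetric tensors. It then decomposes each slice by citing [2], and reassembles the results. We know three elementary proofs of the decomposition step.

**I. Duality.** Comon et al. [2, Lemmas 3.5, 3.6 and 4.2] identify symmetric tensors with homogeneous polynomials and introduce a nondegenerate bilinear form. They show that pairing with a power of a linear form is evaluation, and conclude that these powers lie in no hyperplane. Their decomposition has no coefficients because it is over $\mathbb C$. Reading it over $\mathbb R$ is what loses the signs in [1].

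**II. Polarization.** One expands the tensor in a symmetrized basis and writes each basis element as an alternating sum of powers, indexed by subsets. The identity is due to Mazur and Orlicz, and Bochnak and Siciak verify it by a short cancellation argument [3, 4].

**III. Multinomial matrices.** Janson et al. [10] prove a signed De Finetti theorem for finite sequences, following Jaynes and Kerns–Székely. Its algebraic core is the invertibility of a multinomial matrix, which they establish by finite differences and induction.

The proof of Theorem 3.2 replaces the decomposition step together with the reductions around it. It needs no tensors, slices or dual spaces, and no combinatorial identity has to be checked. One could also get approximation by product terms from the Stone–Weierstrass theorem, since their span is an algebra. Equation (2) avoids that theorem by exhibiting a single generator of the algebra on a finite domain.

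The spectral and De Finetti theorems do give additional information where they apply: orthogonal factors in the first case, and a positive mixing measure in the second [1, Theorem 3.11]. Neither is part of the representation (1), and we do not reprove them.

## B Scores That Are Integrable for Each Fixed Object

**Proposition B.1** *Let $f$ be exchangeable, with $f_1(a,\cdot)\in L^q(\mu^{m-1})$ for every $a\in\mathcal X$. Then (1) holds with $\varepsilon_t=(-1)^t$, and the series converges in $L^q(\mu^{m-1})$ for every fixed value of $x_i$.*

**Proof** Fix $a$. The function $h=f_1(a,\cdot)$ is symmetric, so by density and averaging it is an $L^q$ limit of symmetric step functions $h^r$. Apply the block construction of Theorem 3.3 to the exchangeable step functions $F_i^r(\mathbf x)=h^r(\mathbf x_{\setminus i})$, and call the resulting pairwise functions $g_t^a$. Equation (3) holds at every point, so the first component of the series at $x_1=a$ converges to $h$ in $L^q(\mu^{m-1})$.

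Insert zero terms so that the $t$th sign is $(-1)^t$, and define $g_t(a,b)=g_t^a(a,b)$. Doing this for every $a$ proves the claim, since $f_i(\mathbf x)=f_1(x_i,\mathbf x_{\setminus i})$. ∎

## C Why Some Regularity Is Assumed

Shelah [11, Proposition 3.6] (see also [12, Theorem 0.1]) showed that the following is consistent with ZFC: some function $\Phi:\mathbb R^2\to\mathbb R$ has no everywhere convergent expansion $\Phi(s,s')=\sum_{t}u_t(s)w_t(s')$ with $u_t,w_t:\mathbb R\to\mathbb R$. We use this result only in this appendix.

Given such a $\Phi$, take $\mathcal X=[0,1]$ and $m=3$, and choose injections $\alpha,\beta:\mathbb R\to\mathcal X$ with disjoint ranges. Define a symmetric function $h$ by

$$h(\alpha(s),\beta(s'))=h(\beta(s'),\alpha(s))=\Phi(s,s'),$$

with $h=0$ elsewhere. Then $f_i(\mathbf x)=h(\mathbf x_{\setminus i})$ is exchangeable. An everywhere convergent series (1) for $f$, evaluated at $x_1=0$, would give

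$$\Phi(s,s')=\sum_t\varepsilon_t\,g_t(0,\alpha(s))\,g_t(0,\beta(s')),$$

a contradiction. So, if ZFC is consistent, it does not prove a pointwise representation for arbitrary exchangeable functions on bounded domains.
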